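\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Optimal Marriages in the Long Run: When Couples Settle into a Style and When They Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottman observed that lasting marriages have a stable interaction style. Henson, Kot, and Tung obtained two of his styles from an optimal-control problem, in the limits where the emotional cost of interaction is very large or absent. We study their problem at general costs and over arbitrarily long times. We assume that both spouses count in the shared goal and that interaction is capped low enough to keep moods bounded, and we exclude one borderline case. We prove that a single critical cost, independent of the initial moods, separates success from failure. If effort costs more, some spouse is unhappy for a fixed fraction of every long interval. If it costs less, the total time spent unhappy is bounded, and suitable validating or conflict-avoiding styles are optimal up to a bounded loss. For all but finitely many of these lower costs, every optimal solution is exponentially close to one steady state away from the initial and terminal times. The critical cost may be zero or infinite, and we say exactly when. These results need no concavity and hold for families of any size. Finally, we find an open set of failing couples whose optimal solutions never settle and for whom no pair of Lipschitz influence functions is optimal in the long run.
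\end{abstract}

\section{Introduction}

Differential equations have been used to describe couples since the work of Strogatz \cite{strogatz} and Rinaldi \cite{rinaldi}. Later authors let the partners optimize. Rey \cite{rey} studied the effort needed to maintain a relationship, and Feichtinger, J{\o}rgensen, and Novak \cite{fjn} found a limit cycle in an optimal-control model of Petrarch's addiction to Laura.

A separate line of work starts from observation. Gottman \cite{gottman} sorted stable couples into validating, conflict-avoiding, and volatile types. Cook et al.\ \cite{cook} represented each type by an influence function, which gives the effect of one spouse's mood on the other. Tung \cite{tung} put their model in continuous time and judged a marriage by the signs of its long-term moods.

Henson, Kot, and Tung \cite{hkt} asked how couples acquire a style, and why couples without one fail. In their model, the spouses choose how strongly to respond to each other and pay an emotional cost proportional to $1/\epsilon$. They derived the conflict-avoiding style for $\epsilon=\infty$ and, by a perturbation expansion, the validating style for small $\epsilon$. They treated intermediate values numerically, for terminal times up to $10$, and reported that the computations become unreliable for long times. Henson's thesis \cite{henson} also considers spouses with different goals. Since success is a long-term notion, this leaves two basic questions. When does an optimizing couple succeed? And does it settle into a style at all?

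In this paper, we show that success is decided by a sharp threshold $\epsilon_c$, and that above it a fixed style is optimal up to a bounded loss (Theorem \ref{main}). Below it, a couple may have no optimal style (Theorem \ref{cycle}). Both results use the standing assumptions (A1)--(A3) of section \ref{model}.

Convergence of optimal solutions to a steady state is called the turnpike property. The theorem of Tr\'elat and Zuazua \cite{tz} is local. Its global version \cite[Theorem 1]{trelat} assumes strict dissipativity, an interior steady control, and a definite Hessian. We assume none of these. For positive systems with controls on the \emph{diagonal} of the system matrix, Dhingra et al.\ \cite{dhingra} proved by convexity that constant controls are optimal. Mazari and Ruiz-Balet \cite{mrb} proved a turnpike theorem for a heat equation controlled through its potential. Our controls lie off the diagonal, our states take both signs, and our payoff is not concave. In place of concavity, we use the lattice comparisons of Topkis \cite{topkis}, which have a long history in economic dynamics \cite{amir,mn}. From Aubry--Mather theory \cite{aubry} we borrow the idea of comparing a solution with its translates. The lattice inequality is not available for arbitrary strategies here. Our starting point is that it holds whenever \emph{one} of the two strategies keeps everyone happy.

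Section \ref{model} describes the model. Section \ref{method} states the theorems and develops our tools, and section \ref{analysis} applies them. Section \ref{results} contains three examples, and section \ref{discussion} discusses what remains open. Two calculations are placed in appendices.

\section{Model}\label{model}

In \cite{hkt}, the positivities, or moods, of the spouses satisfy
\begin{equation}\label{couple}
\dot x_1=r_1(\bar x_1-x_1)+u_1x_2,\qquad \dot x_2=r_2(\bar x_2-x_2)+u_2x_1 .
\end{equation}
Spouse $i$ has a natural disposition $\bar x_i$, of either sign, and a return rate $r_i$. The couple chooses measurable controls $u_i(t)\in[0,U_i]$ to maximize $J=\int_0^TF\,dt$, where
\[
F=\alpha\Big[x_1-\frac{(u_1-u_0)^2}{2\epsilon}\Big]+(1-\alpha)\Big[x_2-\frac{(u_2-u_0)^2}{2\epsilon}\Big].
\]
Here $u_0$ is the effortless level of interaction and $0<\epsilon<\infty$. Large $\epsilon$ means that effort is cheap.

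Our proofs are no longer for a family of $n$ members. Fix a nonempty set of links $(i,j)$, $i\ne j$. On each link, member $i$ responds to member $j$ with strength $u_{ij}\in[0,U_{ij}]$. Let $\mathcal U$ be the resulting box of control values. Let $B(u)$ be the matrix with entries $u_{ij}$ on the links and zeros elsewhere. With $A(u)=B(u)-\operatorname{diag}(r_i)$ and $b_i=r_i\bar x_i$, the model is
\begin{equation}\label{state}
\dot x=A(u)x+b,\qquad F=a\cdot x-\frac{c(u)}{\epsilon},\qquad c(u)=\frac12\sum_{(i,j)}a_i(u_{ij}-u_0)^2 .
\end{equation}
A couple has $u_{12}=u_1$, $u_{21}=u_2$, and $a=(\alpha,1-\alpha)$.

A constant control $v$ has the steady state $X(v)=-A(v)^{-1}b$ and the steady adjoint $\Lambda(v)=-(A(v)^{\top})^{-1}a$. For a couple, with $j\neq i$,
\begin{equation}\label{XL}
X_i(v)=\frac{r_j(r_i\bar x_i+v_i\bar x_j)}{r_1r_2-v_1v_2},\qquad
\Lambda_i(v)=\frac{a_ir_j+a_jv_j}{r_1r_2-v_1v_2}.
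\end{equation}
We write $U$ and $u_0$ for the constant controls with entries $U_{ij}$ and $u_0$. We assume the following throughout.
\begin{enumerate}
\item[(A1)] All $r_i$, $a_i$, and $U_{ij}$ are positive, and $0\le u_0\le U_{ij}$.
\item[(A2)] The eigenvalues of $A(U)$ have negative real parts.
\item[(A3)] No component of $X(U)$ is exactly zero.
\end{enumerate}
For a couple, (A2) says that $U_1U_2<r_1r_2$. As (\ref{Phi}) will show, it makes every $A(v)$ stable and keeps the moods bounded.

\begin{definition}
An \emph{interaction style} on the link $(i,j)$ is a locally Lipschitz influence function $I$ with $0\le I(z)/z\le U_{ij}$ for $z\ne0$. It prescribes $u_{ij}=I(x_j)/x_j$, and $u_{ij}=u_0$ when $x_j=0$. The \emph{validating} style with slope $m$ is $I(z)=mz$. The \emph{conflict-avoiding} style with slope $m$ is $I(z)=m\max(z,0)$. A style is \emph{volatile} if $I(z)=0$ for $z>0$.
\end{definition}

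\begin{definition}
The \emph{regret} of a control is $R(u)=J^*-J(u)$, where $J^*$ is the optimal payoff for the same $T$ and $x(0)$. A \emph{best steady strategy} is a maximizer of $\epsilon\,a\cdot X(v)-c(v)$ over $v\in\mathcal U$.
\end{definition}

Inequalities between vectors or matrices are meant entry by entry, as are $u\vee w=\max(u,w)$, $u\wedge w=\min(u,w)$, and $z^-=\max(-z,0)$. We write $|\cdot|$ for the $\ell^1$ norm and its operator norm. The positive constants $C,\delta,\gamma,L$ may change from line to line. They depend on the parameters, including $\epsilon$, and on a bound for $|x(0)|$. They never depend on $T$ or on the control.

\section{Method: Comparing Periodic Strategies}\label{method}

We first state what we will prove.

\begin{theorem}\label{main}
Assume (A1)--(A3). There is a threshold $\epsilon_c\in[0,\infty]$, independent of $T$ and $x(0)$, such that the following hold for every $T$ and every optimal solution $(x,u)$.
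\begin{enumerate}
\item[(a)] Let $\epsilon<\epsilon_c$. In every interval $[s,t]\subset[0,T]$, the set of times at which some $x_i\le-\delta$ has measure at least $\delta(t-s)-C$.
\item[(b)] Let $\epsilon>\epsilon_c$. The set of times in $[0,T]$ at which some $x_i\le0$ has measure at most $C$. Every best steady strategy $v$ has $X(v)>0$. A family that uses, on each link, the validating or the conflict-avoiding style with slope $v_{ij}$ has regret at most $C$. A family with a volatile link has regret at least $\delta T-C$.
\item[(c)] For all but finitely many $\epsilon>\epsilon_c$, the best steady strategy $v$ is unique and
\[
|x(t)-X(v)|+|u(t)-v|\le C\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big),\qquad 0\le t\le T.
\]
\item[(d)] We have $\epsilon_c=0$ if and only if $X(u_0)\ge0$, and $\epsilon_c<\infty$ if and only if $X(U)>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{cycle}
For the couple (\ref{couple}), there is a nonempty open set of parameters $(r_1,r_2,\bar x_1,\bar x_2,u_0,U_1,U_2,\alpha,\epsilon)$, satisfying (A1)--(A3) and with $\epsilon_c=\infty$, on which the following hold.
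\begin{enumerate}
\item[(a)] In every optimal solution, each of the vectors $x$ and $u$ takes values at least $\delta$ apart on every subinterval of $[0,T]$ of length $L$.
\item[(b)] Every pair of interaction styles has $\liminf_{T\to\infty}R/T\ge\delta$.
\end{enumerate}
\end{theorem}

\subsection{The state and adjoint equations}

Let $\Phi_u(t,s)$, $t\ge s$, be the transition matrix of $\dot y=A(u(t))y$. Expanding it in powers of $B(u)$ about the diagonal part gives a series whose terms are nonnegative and nondecreasing in $u$. With (A2), this gives
\begin{equation}\label{Phi}
\operatorname{diag}\big(e^{-r_i(t-s)}\big)\le\Phi_u(t,s)\le e^{A(U)(t-s)},\qquad |\Phi_u(t,s)|\le Ce^{-\gamma(t-s)}.
\end{equation}
Thus $|x(t)|\le C$, and two solutions with the same control approach each other exponentially. Also, $\Lambda(v)=\int_0^\infty e^{A(v)^\top t}a\,dt$ is positive and nondecreasing in $v$.

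The state equations are affine in $u$, $F$ is concave in $u$, and $\mathcal U$ is compact and convex. An optimal control therefore exists, and it satisfies Pontryagin's maximum principle \cite{cesari}:
\begin{equation}\label{pmp}
u_{ij}=\pi_{ij}\Big(u_0+\frac{\epsilon\lambda_ix_j}{a_i}\Big),\qquad
\lambda(t)=\int_t^T\Phi_u(\tau,t)^\top a\,d\tau .
\end{equation}
Here $\pi_{ij}$ is the projection onto $[0,U_{ij}]$, and $\dot\lambda=-a-A(u)^\top\lambda$. We change $u$ on a null set so that (\ref{pmp}) holds at all times. Then $u$ and $\dot x$ are Lipschitz with constant $C$. Since $\partial(a\cdot X)/\partial v_{ij}=\Lambda_iX_j$, a best steady strategy satisfies the matching condition
\begin{equation}\label{kkt}
v_{ij}=\pi_{ij}\Big(u_0+\frac{\epsilon\Lambda_i(v)X_j(v)}{a_i}\Big).
\end{equation}
Finally, for any constant $v$, every solution of (\ref{state}) has $\dot x=A(v)(x-X(v))+B(u-v)x$. Hence
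\begin{equation}\label{ident}
a\cdot(x-X(v))+\Lambda(v)\cdot\dot x=\Lambda(v)\cdot B(u-v)x .
\end{equation}

\subsection{Periodic strategies}

Let $\av{\cdot}$ denote the average over a period. Suppose that a control $u$ and a bounded function $f$ have a common period. The unique periodic solution of $\dot y=A(u)y+f$ is $G_uf(t)=\int_{-\infty}^t\Phi_u(t,s)f(s)\,ds$. By (\ref{Phi}), $G_u$ preserves order, and
\begin{equation}\label{G}
\begin{gathered}
\av{|G_uf|}\le C\av{|f|},\qquad \av{|(G_uf)^-|}\le C\av{|f^-|},\\
\av{(G_uf)_i}\ge\av{f_i}/r_i\quad\text{if } f\ge0 .
\end{gathered}
\end{equation}
The constant does not depend on the period. The periodic response to $u$ is $x^u=G_ub$. Subtracting the state equations for two controls gives
\begin{equation}\label{diff}
x^u-x^w=G_u\big[B(u-w)x^w\big].
\end{equation}
In particular, $X(w)\ge X(v)$ for constants $w\ge v$ with $X(v)\ge0$.

\begin{definition}
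For a periodic control $u$ and a number $\eta\ge0$, put
\[
h(u)=\av{a\cdot x^u},\qquad P_\eta(u)=\eta\,h(u)-\av{c(u)},\qquad N(u)=\av{|(x^u)^-|}.
\]
These are the mean happiness, the scaled payoff, and the mean unhappiness. Let $\Gamma(\eta)$ be the supremum of $P_\eta$ over controls of all periods. Let $S(\eta)\le\Gamma(\eta)$ be its maximum over constants. When $\eta=\epsilon$, we write simply $P$, $\Gamma$, and $S$.
\end{definition}

Our first lemma connects these quantities to the original problem.

\begin{lemma}\label{regret}
Let $u$ be any control on $[0,T]$, with state $x$. Let $\tilde u$ be the periodic extension of its restriction to $[s,t)$. Then
\[
\int_s^t|x-x^{\tilde u}|\le C,\qquad \Big|\epsilon\int_s^tF-(t-s)P(\tilde u)\Big|\le C,
\]
and $(t-s)(\Gamma-P(\tilde u))\le C+\epsilon R(u)$. Moreover, $|\epsilon J^*-T\Gamma|\le C$.
\end{lemma}

\begin{proof}
The first two bounds hold because $x$ and $x^{\tilde u}$ have the same control on $[s,t]$. Let $w$ be any periodic control. By averaging over translates, some translate of $(x^w,w)$ has $\epsilon\int_s^tF\ge(t-s)P(w)$. Replace $u$ by this translate of $w$ on $[s,t]$. The new state approaches the translate of $x^w$ exponentially on $[s,t]$, and it approaches $x$ exponentially on $[t,T]$. Hence
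\[
\epsilon J^*\ge\epsilon J(u)+(t-s)\big(P(w)-P(\tilde u)\big)-C .
\]
The supremum over $w$ gives the third bound. For the last one, take $u$ optimal and $[s,t]=[0,T]$.
\end{proof}

\subsection{Three comparisons}

The following lattice inequality has an error that depends on only one of the two strategies.

\begin{lemma}\label{lattice}
Let $u$ and $w$ have a common period, and put $p=u\vee w$ and $q=u\wedge w$. Then $N(p)\le CN(w)$ and
\[
P(p)+P(q)\ge P(u)+P(w)-CN(w).
\]
\end{lemma}

\begin{proof}
By (\ref{diff}),
\[
x^p-x^w=G_p[B(p-w)x^w],\qquad x^p-x^u=G_u[B(p-u)x^p].
\]
Both matrices $B$ are nonnegative. By (\ref{G}), the first identity gives $\av{|(x^p-x^w)^-|}\le CN(w)$, and so $N(p)\le CN(w)$. The second then gives $\av{|(x^p-x^u)^-|}\le CN(w)$.

Next use (\ref{diff}) to compare each of $x^p$, $x^u$, and $x^w$ with $x^q$. Since $p-q=(u-q)+(w-q)$, we find
\[
x^p+x^q-x^u-x^w=G_q\big[B(u-q)(x^p-x^u)+B(w-q)(x^p-x^w)\big].
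\]
The negative part of the right side has mean at most $CN(w)$. Finally, $c(p)+c(q)=c(u)+c(w)$, because $c$ is a sum over links.
\end{proof}

\begin{definition}
A constant control $v$ is a \emph{happy optimum} for $\eta$ if $X(v)\ge0$ and $P_\eta(v)=\Gamma(\eta)$.
\end{definition}

The maximum of many random translates of a control is nearly constant. Together with Lemma \ref{lattice}, this removes the time dependence from strategies that are nearly happy.

\begin{lemma}\label{random}
If periodic controls $u^k$ satisfy $P(u^k)\to\Gamma$ and $N(u^k)\to0$, then there is a happy optimum for $\epsilon$.
\end{lemma}

\begin{proof}
Put $D(u)=\Gamma-P(u)\ge0$. Lemma \ref{lattice} gives $D(u\vee w)\le D(u)+D(w)+CN(w)$. By induction, the maximum $w$ of any $m$ translates of $u^k$ satisfies
\begin{equation}\label{join}
D(w)\le m\big(D(u^k)+CN(u^k)\big),\qquad N(w)\le CN(u^k).
\end{equation}
Let $\nu^k_{ij}$ be the distribution of $u^k_{ij}$ at a uniformly chosen time in its period. Pass to a subsequence along which each $\nu_{ij}^k$ converges weakly to some $\nu_{ij}$. Let $v_{ij}$ be the largest point in the support of $\nu_{ij}$.

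Choose the $m$ translates independently and uniformly. The expected value of $\av{|w-v|}$ is
\[
\sum_{(i,j)}\int\big|\max(z_1,\dots,z_m)-v_{ij}\big|\,d\nu^k_{ij}(z_1)\cdots d\nu^k_{ij}(z_m).
\]
As $k\to\infty$, this tends to the same expression with $\nu_{ij}$. That expression tends to zero as $m\to\infty$. For each $m$, we now take $k$ large and choose translates that do at least as well as the expected value. By (\ref{join}), we obtain controls $w^m$ for which $D(w^m)$, $N(w^m)$, and $\av{|w^m-v|}$ all tend to zero. By (\ref{G}) and (\ref{diff}), $\av{|x^{w^m}-X(v)|}\to0$. Hence $D(v)=N(v)=0$.
\end{proof}

For a constant $v$ with $X(v)\ge0$, put $\kappa(v)=\min_{(i,j)}a_iX_j(v)/r_i$. If $q\le v\le p$ are periodic, then (\ref{diff}) with $w=v$ and the last part of (\ref{G}) give
\begin{equation}\label{slope}
h(v)-h(q)\ge\kappa(v)\av{|v-q|},\qquad h(p)-h(v)\ge\kappa(v)\av{|p-v|}.
\end{equation}
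We can now use a happy optimum at one cost to improve any strategy at another cost.

\begin{lemma}\label{clip}
Let $v$ be a happy optimum for $\eta$. For every periodic $u$,
\begin{align*}
P(u\vee v)-P(u)&\ge\kappa(v)(\epsilon-\eta)\av{|u\vee v-u|}&&\text{if }\eta\le\epsilon,\\
P(u\wedge v)-P(u)&\ge\kappa(v)(\eta-\epsilon)\av{|u\wedge v-u|}&&\text{if }\eta\ge\epsilon.
\end{align*}
\end{lemma}

\begin{proof}
Put $p=u\vee v$ and $q=u\wedge v$. We have $N(v)=0$, and $v$ maximizes $P_\eta=P-(\epsilon-\eta)h$. Lemma \ref{lattice} therefore gives
\begin{align*}
P(p)-P(u)&\ge P(v)-P(q)\ge(\epsilon-\eta)\big(h(v)-h(q)\big),\\
P(q)-P(u)&\ge P(v)-P(p)\ge(\eta-\epsilon)\big(h(p)-h(v)\big).
\end{align*}
Apply (\ref{slope}), noting that $v-q=p-u$ and $p-v=u-q$.
\end{proof}

\section{Analysis}\label{analysis}

\subsection{The threshold}

Let $E$ be the set of $\eta\ge0$ that have a happy optimum, and define
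\[
\epsilon_c=\inf E,
\]
with $\epsilon_c=\infty$ if $E$ is empty. Since $h$ is bounded, $\Gamma(\eta)$ is Lipschitz in $\eta$. Since $\mathcal U$ is compact, it follows that $E$ is closed.

\begin{lemma}\label{threshold}
We have $E=[\epsilon_c,\infty)$. For $\epsilon>\epsilon_c$, every best steady strategy is a happy optimum with $X>0$. If $\epsilon_c<\eta<\epsilon$, and $v$ and $w$ are best steady strategies for $\eta$ and $\epsilon$, then $v\le w$.
\end{lemma}

\begin{proof}
Let $v$ be a happy optimum for $\eta$, and let $\epsilon>\eta$. Take periodic $u^k$ with $P(u^k)\to\Gamma$. Then $P(u^k\vee v)\to\Gamma$ by Lemma \ref{clip}, and $N(u^k\vee v)=0$ by Lemma \ref{lattice}. Lemma \ref{random} gives a happy optimum for $\epsilon$. This proves the first claim. By Lemmas \ref{lattice} and \ref{clip} again, its maximum with $v$ is a happy optimum $v'\ge v$ for $\epsilon$.

We next show that $X(v')>0$. Write $X=X(v)$ and $X'=X(v')$, so that $X'\ge X\ge0$. Let $Z=\{i:X_i'=X_i\}$. Outside $Z$, we already have $X_i'>0$. For $i\in Z$, the steady equations give
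\[
\sum_j\big(v'_{ij}X_j'-v_{ij}X_j\big)=0,
\]
where the sum runs over the links $(i,j)$. Each term is nonnegative, so each is zero. If $X_j'=0$, then $X_j=0$. If $X_j'>0$, then $v_{ij}'>0$ by (\ref{kkt}), and hence $v'_{ij}=v_{ij}$ and $X_j'=X_j$. Because $\epsilon\Lambda_i(v')>\eta\Lambda_i(v)$, (\ref{kkt}) then forces $v_{ij}=U_{ij}$.

In both cases, $j\in Z$ and $v_{ij}X_j=U_{ij}X_j$. Thus $A(U)$ is block triangular, its $Z\times Z$ block is invertible, and the restrictions of $X$ and $X(U)$ to $Z$ solve the same system with this block. So $X'_i=X_i(U)$ on $Z$, which is positive by (A3).

Every $\eta>\epsilon_c$ therefore has a happy optimum $v$ with $X(v)>0$, and so with $\kappa(v)>0$. Let $w$ be a best steady strategy for $\epsilon>\eta$. Then $P(w)=\Gamma$, since $\epsilon\in E$. Lemma \ref{clip} forces $w\ge v$, and hence $X(w)\ge X(v)>0$. This proves the second claim. The same argument now applies to every best steady strategy $v$ for $\eta$, which proves the third.
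\end{proof}

We can now prove Theorem \ref{main}(d). The only constant that maximizes $P_0=-\av{c}$ is $u_0$. So $0\in E$ exactly when $X(u_0)\ge0$. If some happy optimum $v$ exists, then $X(U)\ge X(v)\ge0$, and (A3) gives $X(U)>0$. Conversely, suppose that $X(U)>0$. Then (\ref{slope}) and the Lipschitz continuity of $c$ give
\[
P_\eta(U)-P_\eta(u)\ge\big(\eta\,\kappa(U)-\operatorname{Lip}(c)\big)\av{|U-u|}.
\]
Hence $U$ is a happy optimum for large $\eta$.

\subsection{Case: $\epsilon<\epsilon_c$}

There is no happy optimum in this case. By Lemma \ref{random}, there is a $\delta_0>0$ such that $\Gamma-P(w)+N(w)\ge\delta_0$ for every periodic $w$. Apply this to the periodic extension of an optimal control from $[s,t)$. Lemma \ref{regret} gives
\[
\int_s^t|x^-|\ge\delta_0(t-s)-C .
\]
Let $m$ be the measure of the set of times in $[s,t]$ at which some $x_i\le-\delta_0/(2n)$. The integral is at most $\delta_0(t-s)/2+Cm$. This proves Theorem \ref{main}(a).

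\subsection{Case: $\epsilon>\epsilon_c$}

Fix $\eta\in(\epsilon_c,\epsilon)$ and a best steady strategy $w$ for $\eta$. By Lemma \ref{threshold} and (\ref{kkt}), all entries of $X(w)$ and $w$ are positive. Let $u$ be any control on $[0,T]$. Lemmas \ref{regret} and \ref{clip} give $\int_0^T|(u-w)^-|\le C(1+R(u))$. The difference $y=x-X(w)$ solves $\dot y=A(u)y+B(u-w)X(w)$. Variation of constants and (\ref{Phi}) then give
\begin{equation}\label{lower}
\int_0^T\Big(|(u-w)^-|+|(x-X(w))^-|\Big)\,dt\le C\big(1+R(u)\big).
\end{equation}

The integrand is at least $\min_iX_i(w)$ whenever some $x_i\le0$. An optimal control has $R=0$, so its unhappy times have measure at most $C$. If the link $(i,j)$ is volatile, then at each time either $x_j\le0$ or $u_{ij}=0$. The integrand is then always at least $\min(X_j(w),w_{ij})$, and so $R\ge\delta T-C$.

Now let $v$ be a best steady strategy for $\epsilon$. The validating and conflict-avoiding styles with slope $v_{ij}$ both satisfy $I(z)\ge v_{ij}z$. With these styles, $\dot x\ge A(v)x+b$, and hence
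\[
x(t)\ge X(v)+e^{A(v)t}\big(x(0)-X(v)\big).
\]
The right side is positive for $t\ge C$, and from then on $u=v$. Therefore $\epsilon J\ge T\Gamma-C$, and $R\le C$ by Lemma \ref{regret}. This proves Theorem \ref{main}(b).

\subsection{Convergence to a steady state}

For $\eta>\epsilon_c$, let $v(\eta)$ be the lexicographically first best steady strategy. It is nondecreasing by Lemma \ref{threshold}. Since $P_\eta(v)$ is a rational function of $(\eta,v)$, the Tarski--Seidenberg theorem shows that $v(\eta)$ is semialgebraic. A semialgebraic function of one variable is differentiable outside a finite set \cite{vdd}. This finite set contains the exceptions in Theorem \ref{main}(c).

\begin{lemma}\label{quad}
Suppose that $v(\cdot)$ is differentiable at $\epsilon>\epsilon_c$, and put $v=v(\epsilon)$. There is a $\beta>0$ such that every periodic control satisfies
\[
P(u)\le\Gamma-\beta\av{|u-v|^2}.
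\]
\end{lemma}

\begin{proof}
We squeeze $u$ into smaller and smaller boxes and add up the gains. Fix $\theta\in(0,\epsilon-\epsilon_c)$, and put $\theta_k=2^{-k}\theta$. Let $Q_{-1}=\mathcal U$ and
\[
Q_k=\{w:\ v(\epsilon-\theta_k)\le w\le v(\epsilon+\theta_k)\},\qquad k\ge0 .
\]
These boxes are nested and contain $v$. By differentiability, there is a $K>0$ with $\operatorname{diam}Q_{k-1}\le K\theta_k$ for all $k\ge0$. Define $u^{-1}=u$ and
\[
u^k=\big(u^{k-1}\vee v(\epsilon-\theta_k)\big)\wedge v(\epsilon+\theta_k),
\]
which takes values in $Q_k$. All the numbers $\kappa(v(\epsilon\pm\theta_k))$ are at least $\kappa_0=\kappa(v(\epsilon-\theta))>0$. Using both parts of Lemma \ref{clip}, we get
\[
P(u^k)-P(u^{k-1})\ge\kappa_0\theta_k\av{|u^k-u^{k-1}|}
\ge\frac{\kappa_0}{2K}\av{|u^{k-1}-v|^2-|u^k-v|^2}.
\]
The second inequality holds because $u^{k-1}$, $u^k$, and $v$ lie in $Q_{k-1}$. Now sum over $k\ge0$. Since $u^k\to v$ uniformly and $P(v)=\Gamma$, the lemma holds with $\beta=\kappa_0/(2K)$.
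\end{proof}

Taking $u$ constant shows that the best steady strategy is unique. Appendix \ref{expo} deduces the exponential estimate from Lemma \ref{quad}, which completes the proof of Theorem \ref{main}.

\subsection{Couples that never settle}\label{never}

We show here that both conclusions of Theorem \ref{cycle} hold for any couple with $\Gamma>S$. Example 3 will supply an open set of such couples. At each time, $x-X(u(t))=A(u(t))^{-1}\dot x$, and so
\begin{equation}\label{speed}
\epsilon F\le S+C|\dot x| .
\end{equation}

Consider an optimal solution on an interval of length $L\ge2$, and let $\delta\le1$. By Lemma \ref{regret}, the periodic extension $\tilde u$ has $P(\tilde u)\ge\Gamma-C/L$. If $u$ stays within $\delta$ of a constant, then $P(\tilde u)\le S+C\delta$ by (\ref{G}) and (\ref{diff}). Suppose instead that $x$ stays within $\delta$ of a constant. Since $\dot x$ is Lipschitz, a difference quotient with step $\sqrt\delta$ shows that $|\dot x|\le C\sqrt\delta$. Then (\ref{speed}) and Lemma \ref{regret} give $P(\tilde u)\le S+C\sqrt\delta+C/L$. Both cases are impossible when $L$ is large and $\delta$ is small. This proves part (a).

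Now fix two styles, so that $\dot x=f(x)$ with $f_i=b_i-r_ix_i+I_i(x_j)$. This system has no closed orbit, by Bendixson's argument. On such an orbit, $\oint(f_1\,dx_2-f_2\,dx_1)$ would vanish. The terms with $b_i$ and $I_i$ are exact, so the integral would also equal $\pm(r_1+r_2)$ times the enclosed area.

Any weak limit of the time averages of our bounded orbit is an invariant probability measure. By Poincar\'e's recurrence theorem, it is carried by recurrent points. In the plane, a recurrent point is an equilibrium or lies on a closed orbit. Hence $f=0$ almost everywhere for every such measure, and $T^{-1}\int_0^T|\dot x|\to0$. By (\ref{speed}) and Lemma \ref{regret}, $\liminf R/T\ge(\Gamma-S)/\epsilon$. This proves part (b).

\section{Results}\label{results}

We give one example for each of the cases $\epsilon_c=0$, $0<\epsilon_c<\infty$, and $\epsilon_c=\infty$.

\subsection{Example 1: Two positive spouses}

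Take $r_i=0.82$, $\bar x_i=0.26$, and $\alpha=1/2$, as in the second example of \cite{hkt}, and choose $u_0=0.2$ and $U_i=0.5$. Then $\epsilon_c=0$. For all but finitely many $\epsilon$, the best steady strategy is unique, and so by symmetry it has the form $(m,m)$. The slope $m$ maximizes
\[
\frac{0.2132\,\epsilon}{0.82-m}-\frac{(m-0.2)^2}{2},\qquad 0\le m\le0.5 .
\]
The derivative has the sign of $0.2132\,\epsilon-(m-0.2)(0.82-m)^2$. At $\epsilon=0.033856/0.2132\approx0.159$, the local maxima are $m=0.36$ and $m=0.5$, and both have the value $0.0608$.

As $\epsilon$ passes this value, the long-run mood of each spouse jumps from about $0.46$ to about $0.67$. The problem is therefore not concave even for this simple couple, and the exceptional set in Theorem \ref{main}(c) can be nonempty.

\subsection{Example 2: An exact threshold}

Let $\bar x_1>0>\bar x_2$. By (\ref{XL}), spouse 2 reaches a neutral mood at the response level $u_c=-r_2\bar x_2/\bar x_1$. Suppose that $u_0<u_c<U_2$. Put
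\[
v=(u_0,u_c),\qquad \Lambda=\Lambda(v),\qquad d=u_c-u_0,\qquad \Delta=r_1r_2-U_1U_2 .
\]
We claim that
\begin{equation}\label{formula}
\epsilon_c=\frac{a_2\,d\,(r_1r_2-u_0u_c)}{\bar x_1(a_2r_1+a_1u_0)}
\qquad\text{if}\qquad
\frac{a_2}{a_1}\Big(\frac{\Lambda_1r_1d}{\Lambda_2\Delta}\Big)^2+\frac{2U_1d}{\Delta}\le1 .
\end{equation}

To prove this, let $\epsilon$ be the proposed value, which equals $a_2d/(\bar x_1\Lambda_2)$. Note that $X(v)=(\bar x_1,0)$. For a periodic $u$, put $w=u-v$ and $y=x^u-X(v)$. Averaging (\ref{ident}), we find that the terms linear in $w$ cancel and
\[
P(u)-P(v)=\Big\langle\epsilon\Lambda_1w_1y_2+\epsilon\Lambda_2w_2y_1-\frac{a_1}{2}w_1^2-\frac{a_2}{2}w_2^2\Big\rangle .
\]
By (\ref{diff}), $y=G_u(0,\bar x_1w_2)$. In the root-mean-square norm, (\ref{Phi}) and Young's inequality give $\|y_1\|\le U_1\bar x_1\|w_2\|/\Delta$ and $\|y_2\|\le r_1\bar x_1\|w_2\|/\Delta$. Hence
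\[
P(u)-P(v)\le\frac{a_2d}{\Delta}\Big(\frac{\Lambda_1r_1}{\Lambda_2}\|w_1\|\|w_2\|+U_1\|w_2\|^2\Big)-\frac{a_1}{2}\|w_1\|^2-\frac{a_2}{2}\|w_2\|^2 .
\]
This is nonpositive under the condition in (\ref{formula}). So $v$ is a happy optimum, and $\epsilon\ge\epsilon_c$. Since $X_2(v)=0$, Lemma \ref{threshold} rules out $\epsilon>\epsilon_c$.

For instance, change the dispositions in Example 1 to $\bar x_1=0.4$ and $\bar x_2=-0.2$. The left side of the condition is about $0.74$, and $\epsilon_c\approx0.304$.

\subsection{Example 3: No optimal style}

Let spouse 1 be positive and slow to recover, and let spouse 2 be negative and quick to recover:
\begin{gather*}
r_1=4,\quad r_2=30,\quad \bar x_1=150,\quad \bar x_2=-82.5,\\
u_0=7,\quad U_1=7.5,\quad U_2=15,\quad \alpha=\tfrac12,\quad \epsilon=1 .
\end{gather*}
These units simplify the arithmetic. Dividing all rates and controls by $20$ and all moods by $400$ gives an equivalent couple on the scale of Example 1. Assumptions (A1)--(A3) hold, and $X(U)=(-75,-120)$, so $\epsilon_c=\infty$.

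Appendix \ref{static} shows that $S=181/4$, and that this value is attained at $v'=(0,12)$ and at $v''=(2,15)$. In the first strategy, spouse 1 withdraws completely. In the second, spouse 1 engages and spouse 2 makes the greatest possible effort. By (\ref{XL}),
\begin{align*}
X(v')&=(150,-22.5),&\Lambda(v')&=(7/40,\,1/60),\\
X(v'')&=(145,-10),&\Lambda(v'')&=(1/4,\,1/30).
\end{align*}
Let $u$ alternate between $v'$ and $v''$, holding each for a time $\tau$. As $\tau\to\infty$, the periodic response at the end of each phase tends to the steady state of that phase. Integrating (\ref{ident}) over each phase, with $v$ equal to the control in use, gives
\[
2\tau\big(P(u)-S\big)\longrightarrow-\big(\Lambda(v'')-\Lambda(v')\big)\cdot\big(X(v'')-X(v')\big)=\frac38-\frac5{24}=\frac16 .
\]
Thus $P(u)>S$ for some $\tau$. Keep this $\tau$ and vary the parameters, taking $v''=(2,U_2)$. Then $P(u)$, $S$, and $X(U)$ vary continuously. So (A1)--(A3), $\epsilon_c=\infty$, and $\Gamma>S$ all persist on an open set. With section \ref{never}, this proves Theorem \ref{cycle}.

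\section{Discussion}\label{discussion}

Under (A1)--(A3), the model explains why having a style and having a successful marriage go together. Along a happy strategy, efforts made at different times and by different people reinforce one another (Lemma \ref{lattice}). Nothing can then be gained in the long run by varying them (Lemma \ref{random}). For every $\epsilon\in E$, including the threshold itself, the validating styles given by a happy optimum have bounded regret by Lemma \ref{regret}. Consequently, if no fixed styles have bounded regret, then $\epsilon<\epsilon_c$ and even the optimal marriage fails. Theorem \ref{cycle} shows that this situation occurs.

The oscillations in Theorem \ref{cycle} are not Gottman's volatile style. Since $\lambda\ge0$ in (\ref{pmp}), an optimizing spouse never responds above $u_0$ to a negative partner, or below $u_0$ to a positive one.

Several questions remain. We have characterized the cases $\epsilon_c=0$ and $\epsilon_c=\infty$, but between them we have a formula only under the condition in (\ref{formula}). We do not estimate the unhappy time at $\epsilon=\epsilon_c$. We also do not know whether a couple with finite $\epsilon_c$ can fail to settle below its threshold.

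\subsection{Dependence on the terminal time $T$}

Henson, Kot, and Tung asked whether a couple's observed behavior depends on their initial moods or on the length of the interview, and they compared $T=5$ with $T=10$. Theorem \ref{main}(c) answers this for all $T$ and for all but finitely many $\epsilon>\epsilon_c$. Both effects decay exponentially with the distance from the ends of the interval. For the couples of Theorem \ref{cycle}, the responses $(u_1,u_2)$ keep changing throughout an interview of any length.

\appendix

\section{Proof of the Exponential Estimate}\label{expo}

Let $v$ be as in Lemma \ref{quad}, and write $X=X(v)$ and $\Lambda=\Lambda(v)$. For an optimal solution, put
\[
w=u-v,\qquad y=x-X,\qquad \mu=\lambda-\Lambda,\qquad \rho=|y|^2+|\mu|^2 .
\]
Then $\rho\le C$, and
\begin{equation}\label{dev}
\dot y=A(u)y+B(w)X,\qquad -\dot\mu=A(u)^\top\mu+B(w)^\top\Lambda .
\end{equation}
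Subtracting (\ref{kkt}) from (\ref{pmp}) gives $|w|\le C\sqrt\rho$, and hence $|\dot\rho|\le C\rho$. It is enough to estimate $\rho$.

Define $g(x,u)=\epsilon\Lambda\cdot B(u-v)x-c(u)+c(v)$. By (\ref{ident}), every solution of (\ref{state}), optimal or not, satisfies
\begin{equation}\label{g}
g(x,u)=\epsilon F-\Gamma+\epsilon\Lambda\cdot\dot x .
\end{equation}
Choose $L\ge1$ so that $|\Phi_u(t,s)|\le1/2$ whenever $t-s\ge L$. Fix such an interval $[s,t]\subset[0,T]$, and put $W^2=\int_s^t|w|^2$ and $V^2=\rho(s)+\rho(t)$. We bound $\int_s^tg$ from both sides.

\subsection{Upper bound}

Let $\tilde u$ be the periodic extension of $u$ from $[s,t)$. By (\ref{g}) and Lemma \ref{quad},
\[
\int_s^tg(x^{\tilde u},u)=(t-s)\big(P(\tilde u)-\Gamma\big)\le-\beta W^2 .
\]
On $[s,t]$, the difference $z=x^{\tilde u}-x$ satisfies $z(\tau)=\Phi_u(\tau,s)z(s)$. Periodicity gives $z(s)-z(t)=y(t)-y(s)$, so $|z(s)|\le2|y(t)-y(s)|\le CV$. Also $|g(x,u)-g(x^{\tilde u},u)|\le C|w||z|$. By (\ref{Phi}) and the Cauchy--Schwarz inequality,
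\begin{equation}\label{up}
\int_s^tg(x,u)\le-\beta W^2+CWV .
\end{equation}

\subsection{Lower bound}

Let $\hat u$ equal $v$ on $[s,t]$ and $u$ elsewhere, and let $\hat x$ be its state. On $[s,t]$ we have $g(\hat x,v)=0$, and $\hat x(t)-X=e^{A(v)(t-s)}y(s)$. So $|x(t)-\hat x(t)|\le CV$. By (\ref{pmp}), the payoff after time $t$ changes by exactly $\lambda(t)\cdot(\hat x(t)-x(t))$. Optimality and (\ref{g}) give
\[
0\le\epsilon\big(J(u)-J(\hat u)\big)=\int_s^tg(x,u)+\epsilon\,\mu(t)\cdot\big(x(t)-\hat x(t)\big).
\]
Thus $\int_s^tg(x,u)\ge-CV^2$. Together with (\ref{up}), this shows that $W^2\le CV^2$.

\subsection{Decay}

The remaining step is standard. Solve (\ref{dev}) forward from $s$ for $y$ and backward from $t$ for $\mu$. By (\ref{Phi}) and Young's inequality,
\[
\int_s^t\rho\le C(V^2+W^2)\le C_1\big(\rho(s)+\rho(t)\big).
\]
For $0\le s\le(T-L)/2$, the function $\Theta(s)=\int_s^{T-s}\rho$ therefore satisfies $\Theta\le-C_1\Theta'$ and $\Theta(0)\le C$. Hence $\Theta(s)\le Ce^{-s/C_1}$.

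Now let $\sigma=\min(t,T-t)$. If $\sigma\ge L$, the bound $|\dot\rho|\le C\rho$ gives
\[
\rho(t)\le C\int_{t-1}^{t+1}\rho\le C\,\Theta(\sigma-L)\le Ce^{-\sigma/C_1}.
\]
If $\sigma<L$, the final bound follows from $\rho\le C$. This proves Theorem \ref{main}(c), with $\gamma=1/(2C_1)$.

\section{Best Steady Strategies in Example 3}\label{static}

For $0\le v_1\le7.5$ and $0\le v_2\le15$, equation (\ref{XL}) gives
\[
4P(v)=\frac{16200-4950v_1+1200v_2}{120-v_1v_2}-(v_1-7)^2-(v_2-7)^2 .
\]
The denominator is positive. We must show that $M=(120-v_1v_2)(181-4P(v))$ is nonnegative and vanishes at $(0,12)$ and $(2,15)$.

\subsection{Case 1: $v_2\le7$}

Expanding gives
\[
M=120(v_2-12)^2+v_1\Big\{3270+120v_1-v_2\big[181+(v_1-7)^2+(v_2-7)^2\big]\Big\}.
\]
The square bracket is at most $279$, and $7\cdot279<3270$. Hence $M>0$.

\subsection{Case 2: $v_2\ge7$}

The same polynomial can be written as
\begin{align*}
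3M={}&5(18-v_1)(2v_2-3v_1-24)^2\\
&+v_1(15-v_2)\big(3v_2^2-17v_2-18+3v_1^2+18v_1\big).
\end{align*}
Since $3v_2^2-17v_2-18\ge10$ for $v_2\ge7$, both terms are nonnegative. Both vanish at $(0,12)$ and at $(2,15)$. Therefore $S=181/4$, and both points attain it.

\end{document}
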